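# Explaining Negative Query Answers without Side Effects in $\mathcal{ALCHI}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A missing answer to a query over an ontology can be explained by a set of assertions whose addition makes the answer certain. The addition may also create unwanted answers. We study explanations that have no such side effects on given queries, called views. This covers abduction with closed predicates, and the task of adding one answer to a query and no other. We consider $\mathcal{ALCHI}$ TBoxes, unions of conjunctive queries (UCQs), and explanations made of atomic assertions over a given signature, with fresh individuals allowed. We prove that the existence of such an explanation is decidable in elementary time, although the smallest one can have non-elementary size. The problem is co2NExpTime-complete for atomic views, co3NExpTime-complete for unary UCQ views, and co4NExpTime-complete for arbitrary UCQ views. In data complexity, it is co2NExpTime-complete in the first two cases and co3NExpTime-complete in the third. All lower bounds hold already for $\mathcal{ALC}$.

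## 1. Introduction

A user who misses a tuple in the result of a query wants to know what the data lacks. Calvanese, Ortiz, Šimkus, and Stefanoni (2013) formalized this question for Description Logics (DLs) as *query abduction*. An explanation is an ABox over a given signature whose addition preserves consistency and makes the tuple a certain answer. They analyzed the problem for *DL-Lite* and left its complexity for expressive DLs open.

Explanations are meant to guide repairs, and a repair that yields the expected answer together with many wrong ones is of little use. In databases, avoiding such *side effects* is a standard requirement on view updates. For DLs, Du, Wang, Qi, Pan, and Hu (2011) expressed it through *closed predicates*, about which an explanation may entail nothing new. Calvanese et al. proposed adding closed predicates to their framework as a research direction.

We consider a more general requirement: an explanation must create no new certain answers to given queries, apart from listed exceptions. For *DL-Lite*, small explanations still suffice (Section 6). Once the TBox has disjunction, the problem is of a different kind. Each unwanted answer must fail in some model, but different answers may need different models. Moreover, each fresh individual brings new unwanted answers, so the number of models grows with the explanation. The usual decidability argument, which merges individuals having the same type in one model, does not apply.

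In fact, no elementary bound on the size of explanations exists. In Section 3, we give $\mathcal{ALC}$ TBoxes with $O(n)$ axioms for which every explanation without side effects has the size of a tower of exponentials of height $n-O(1)$. Our main result is that existence is nevertheless decidable in elementary time, for $\mathcal{ALCHI}$ and UCQs. In Section 4, we use Ramsey theory to replace all candidate explanations by a finite structure, which can be far smaller than any explanation. In Section 5, we show that the resulting algorithm is optimal, in both combined and data complexity, for three classes of views. Table 5.1 summarizes these bounds.

## 2. Preliminaries

We write $[n]$ for $\{1,\dots,n\}$. Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$NExpTime consists of the problems solvable in nondeterministic time $\exp_k(n^{O(1)})$.

### 2.1 Ontologies and Queries

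A *role* is a role name or its inverse. $\mathcal{ALCHI}$ concepts are built from concept names with the Boolean connectives and the restrictions $\exists R.C$ and $\forall R.C$. A *TBox* is a finite set of concept and role inclusions. $\mathcal{ALC}$ has neither inverses nor role inclusions. An *ABox* is a finite set of assertions $A(a)$ and $P(a,b)$ over concept and role names. The semantics is standard. We do not make the unique name assumption, which has no effect on certain answers in $\mathcal{ALCHI}$.

Conjunctive queries (CQs) may mention individuals. Their answer variables are distinct, and each occurs in an atom. A UCQ is a finite disjunction of CQs with the same answer variables, and the empty UCQ is false. A query is *atomic* if it has the form $A(x)$ or $P(x,y)$. The former are *instance queries*.

### 2.2 Relational Structures

Structures are finite and have no nullary relations. We write $\mathbf G\to\mathbf H$ if there is a homomorphism from $\mathbf G$ to $\mathbf H$. The *incidence graph* of a structure links each fact to its elements. A structure is *connected* if this graph is non-empty and connected. It is a *forest* if this graph is acyclic and no fact repeats an element. A *tree* is a connected forest. If $\mathbf G\not\to\mathbf C$, then some connected component of $\mathbf G$ does not map to $\mathbf C$.

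We use three classical results. The first is the sparse incomparability lemma.

**Proposition 2.1** (Feder & Vardi, 1998). *For every structure $\mathbf G$ and all $\ell,r\ge1$, there is a structure $\mathbf G'\to\mathbf G$ in which every set of at most $\ell$ facts forms a forest, and such that $\mathbf G'\to\mathbf C$ implies $\mathbf G\to\mathbf C$ whenever $|\mathbf C|\le r$.*

A *line* in $V^d$ is a word of length $d$ over $V\cup\{*\}$ that contains $*$. Its $v$-th point results from replacing every $*$ by $v$.

**Proposition 2.2** (Hales & Jewett, 1963). *For every finite set $V$ and every $r$, there is a $d$ such that every $r$-coloring of $V^d$ is constant on the points of some line.*

A surjection $[M]\to[d]$ is *rigid* if the values $1,\dots,d$ occur for the first time in this order. The next statement is the dual Ramsey theorem, applied once for each $d\le e$.

**Proposition 2.3** (Graham & Rothschild, 1971). *For all $e,r$ there is an $M$ with the following property. For every $r$-coloring of the rigid surjections $[M]\to[d]$ with $d\le e$, there is a rigid surjection $\sigma:[M]\to[e]$ such that, for rigid surjections $\rho:[e]\to[d]$, the color of $\rho\circ\sigma$ depends only on $d$.*

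## 3. Explanations without Side Effects

A *query abduction problem* (QAP) is a tuple $\mathcal P=\langle\mathcal T,\mathcal A,q,\vec c,\Sigma\rangle$ consisting of a TBox, an ABox, a UCQ, a tuple of individuals, and a finite set of *abducible* predicates. A *view* is a pair $(p,S)$ of a UCQ and a finite set of tuples of individuals.

Given $\mathcal P$ and a finite set $\Gamma$ of views, let $N$ be the set of individuals occurring in them. These are *named*, and all others are *anonymous*. For an ABox $\mathcal D$, we let $\mathsf{cert}(p,\mathcal T,\mathcal D)$ be the set of tuples of individuals from $N$ or $\mathcal D$ that are answers to $p$ in every model of $\langle\mathcal T,\mathcal D\rangle$.

**Definition 3.1.** *An ABox $\mathcal E$ over $\Sigma$ is a* safe explanation *for $\mathcal P$ and $\Gamma$ if*

*(i) $\langle\mathcal T,\mathcal A\cup\mathcal E\rangle$ is consistent,*

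*(ii) $\vec c\in\mathsf{cert}(q,\mathcal T,\mathcal A\cup\mathcal E)$, and*

*(iii) $\mathsf{cert}(p,\mathcal T,\mathcal A\cup\mathcal E)\subseteq\mathsf{cert}(p,\mathcal T,\mathcal A)\cup S$ for every $(p,S)\in\Gamma$.*

SAFE-EXIST *is the problem of deciding whether a safe explanation exists.*

Conditions (i) and (ii) are those of Calvanese et al. (2013). A predicate is *closed* if its atomic query is a view with $S=\emptyset$. For $\Gamma=\{(q,\{\vec c\})\}$, we call safe explanations *exact*: they add $\vec c$ to the answers of $q$, and nothing else.

**Example 3.1.** Let $\mathcal T=\{\exists\mathsf{teach}.\top\sqsubseteq\mathsf{Prof}\sqcup\mathsf{Postdoc}\}$, $\mathcal A=\{\mathsf{Course}(\mathit{Logic})\}$, and $q(y)\leftarrow\mathsf{teach}(x,y)$. Let $\mathsf{teach}$ be abducible, and let $\mathsf{Prof}$ and $\mathsf{Postdoc}$ be closed. Then $\{\mathsf{teach}(u,\mathit{Logic})\}$ safely explains the missing answer $\mathit{Logic}$. Two models are needed to show this, since no model refutes both $\mathsf{Prof}(u)$ and $\mathsf{Postdoc}(u)$. □

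### 3.1 The Size of Safe Explanations

We first show that safe explanations can be forced to be very large. The proof combines shift graphs (Erdős & Hajnal, 1968) with the color reduction of Cole and Vishkin (1986).

**Theorem 3.1.** *For every $n\ge2$, there is a QAP with an $\mathcal{ALC}$ TBox of $O(n)$ axioms of constant size, an instance query, and $n$ closed concept names, such that a safe explanation exists, and for every safe explanation $\mathcal E$ the ABox $\mathcal A\cup\mathcal E$ has more than $\exp_{n-2}(1)/n$ individuals.*

*Proof.* Let $\mathcal A=\{\mathsf{Root}(g)\}$, $q=\mathsf{Goal}(x)$, $\vec c=g$, and $\Sigma=\{r,s\}$. Close $Q_1,\dots,Q_n$. The TBox consists of

$$\begin{gathered}
\mathsf{Root}\sqsubseteq\mathsf{Goal}\sqcup\forall s.(C_1\sqcup\dots\sqcup C_6),\qquad C_l\sqcap\exists r.C_l\sqsubseteq\bot\quad(l\le6),\qquad \top\sqsubseteq L_i\sqcup Q_i\quad(i\le n),\\
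L_i\sqcap L_{i+1}\sqsubseteq\bot,\qquad L_{i+1}\sqsubseteq\forall r.L_i,\qquad\exists r.L_i\sqsubseteq L_{i+1}\quad(i<n).
\end{gathered}$$

For existence, take the increasing $n$-tuples over $[M]$ as individuals, and make them $s$-successors of $g$. Add an $r$-edge from $(x_1,\dots,x_n)$ to $(x_2,\dots,x_{n+1})$ whenever $x_1<\dots<x_{n+1}$. By Ramsey's theorem, this graph is not 6-colorable for large $M$, so $\mathsf{Goal}(g)$ is entailed.

For each $z\in[M]$, we obtain a model by putting $L_i=\{x\mid x_i=z\}$, taking $Q_i$ as the complement of $L_i$, making $\mathsf{Goal}(g)$ true, and leaving the $C_l$ empty. We also obtain a model if one $L_i$ is $\{g\}$ and the others are empty. Hence no $Q_i$ has a certain answer, and the explanation is safe.

Now let $\mathcal E$ be safe, and let $\mathcal A\cup\mathcal E$ have $K$ individuals. For each individual $x$ and each $i$, choose a model in which $Q_i(x)$ fails, so that $L_i(x)$ holds. Number these at most $nK$ models, and let $\mu_i(x)$ be the least number of a model satisfying $L_i(x)$. For $i<n$, we have

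$$\mu_i(x)\ne\mu_{i+1}(x),\qquad\text{and}\qquad\mu_i(y)=\mu_{i+1}(x)\ \text{ whenever } r(x,y)\in\mathcal E.\tag{1}$$

For distinct $t$-bit strings $a,b$, let $f(a,b)$ consist of the first position where they differ and the bit of $a$ at that position. Then $f(a,b)\ne f(b,c)$. So the maps $\mu'_i(x)=f(\mu_i(x),\mu_{i+1}(x))$ satisfy (1) with $n-1$ in place of $n$, and the number of values drops from $2^t$ to $2t$.

Let $t_0=6$ and $t_{j+1}=2^{t_j/2}$. By induction, $t_j\ge4\exp_j(1)$. If $nK\le t_{n-2}$, then $n-2$ rounds leave two maps that satisfy (1) and have at most six values. The first is a proper 6-coloring of the $r$-edges. It gives a model in which $\mathsf{Goal}$ and all $L_i$ are empty, a contradiction. □

### 3.2 From Models to Homomorphisms

We next describe countermodels by homomorphisms, adapting the approach of Feder and Vardi (1998) and of Bienvenu, ten Cate, Lutz, and Wolter (2014). Using fresh concept names, we may assume that all axioms of $\mathcal T$ have one of the forms

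$$A_1\sqcap\dots\sqcap A_m\sqsubseteq B_1\sqcup\dots\sqcup B_l\ \ (m,l\ge0),\qquad A\sqsubseteq\forall R.B,\qquad A\sqsubseteq\exists R.B,\qquad R\sqsubseteq R'.$$

The *named part* of an ABox consists of its assertions over $N$. Fix a candidate $\mathcal E_0$ for the named part of an explanation, and let $\mathcal A'=\mathcal A\cup\mathcal E_0$. Let $\ell\geq 1$ bound the number of atoms plus the arity of each CQ in $q$ and $\Gamma$.

A *pattern* of arity $m\in[2\ell]$ is a possibly empty $\Sigma$-ABox over $N\cup[m]$ in which every assertion mentions an element of $[m]$. We use patterns as relation symbols. A structure $\mathbf G$ over them defines an ABox $\mathsf{abox}(\mathbf G)$. Its elements become anonymous individuals, and each fact $\theta(e_1,\dots,e_m)$ contributes $\theta$ with $i$ replaced by $e_i$. We call $\mathbf G$ *tame* if every set of at most $\ell$ assertions of $\mathsf{abox}(\mathbf G)$ is contributed by a forest of facts of $\mathbf G$.

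**Lemma 3.2.** *Let $p$ be a Boolean UCQ whose CQs have at most $\ell$ atoms and mention only named individuals. One can compute in doubly exponential time a structure $\mathbf B_p$, whose elements are sets of CQs, such that the following hold for every connected $\mathbf G$.*

*(a) For every model $\mathcal I$ of $\langle\mathcal T,\mathcal A'\cup\mathsf{abox}(\mathbf G)\rangle$ in which $p$ is false, there is a homomorphism $h:\mathbf G\to\mathbf B_p$ such that $A(*)\in h(e)$ iff $\mathcal I\models A(e)$, for all $e$ and all concept names $A$ in $p$.*

*(b) If $\mathbf G$ is tame, then every homomorphism $\mathbf G\to\mathbf B_p$ is related in this way to some such model.*

*If the number of atoms per CQ of $p$ is bounded by a constant, then $\mathbf B_p$ has at most exponentially many elements.*

*Proof.* Let $*$ be a distinguished variable. Let $\Phi$ contain the atoms $A(*)$ and $A(a)$, for $a\in N$ and $A$ occurring in $\mathcal T$, $\mathcal A$, $\Sigma$, or $p$. Let it also contain each CQ obtained from a non-empty set of atoms of a CQ of $p$ by replacing some variables with elements of $N\cup\{*\}$. All variables except $*$ are quantified. Members without $*$ are *sentences*. The set $\Phi$ has exponential size, and polynomial size if the number of atoms is bounded.

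For a set $\gamma\subseteq\Phi$ of sentences, a *$\gamma$-type* is a subset of $\Phi$ whose sentences are exactly $\gamma$. A *labeled ABox* consists of a set $U$ of anonymous individuals, a set $\mathcal D$ of assertions over $N\cup U$, and a $\gamma$-type $\tau(e)$ for each $e\in U$.

Its *completion* $\mathcal D^+$ is formed as follows. Start from $\mathcal A'\cup\mathcal D$. Add the atoms of each member of $\gamma$, and of each member of each $\tau(e)$, replacing $*$ by $e$ and quantified variables by fresh individuals. Then close under the role inclusions. Reading $\mathcal D^+$ as an interpretation, we call the labeled ABox *coherent* if

1. every sentence of $\Phi$ true in $\mathcal D^+$ is in $\gamma$, and every member of $\Phi$ true at $e\in U$ is in $\tau(e)$; and
2. the restriction of $\mathcal D^+$ to the domain $N\cup U$ satisfies all axioms not of the form $A\sqsubseteq\exists R.B$.

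CLAIM: *If two coherent labeled ABoxes have the same $\gamma$ and share at most one anonymous individual $u$, with the same label, then their union is coherent.*

Up to duplicating fresh individuals, the completion of the union is $\mathcal D_1^+\cup\mathcal D_2^+$, where the two parts share only $N$ and $u$. Take a match of $\varphi\in\Phi$ at an element $e$ of $U_1$, or a match of a sentence $\varphi$. Consider the atoms, if any, that are mapped outside $\mathcal D_1^+$. If $*$ occurs in them, then $e=u$. In these atoms, replace the terms mapped to $N$ by their images, and those mapped to $u$ by $*$.

The result is a member $\psi$ of $\Phi$ that is true in $\mathcal D_2^+$, at $u$ if it contains $*$. So $\psi$ is in $\tau(u)$ or $\gamma$, and it is also true in $\mathcal D_1^+$. Its quantified variables occur in no other atom of $\varphi$, so the whole match can be moved into $\mathcal D_1^+$. By symmetry, this proves condition 1. In particular, individuals gain no concept names in the union. Each role assertion lies in one of the parts, so condition 2 follows. This proves the claim.

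Let $W_\gamma$ be the greatest set of $\gamma$-types such that each $t\in W_\gamma$ has two properties. First, a single individual $e$ labeled $t$ is coherent. Second, for each axiom $A\sqsubseteq\exists R.B$ with $A(*)\in t$, there is a *witness*: a type $t'\in W_\gamma$ containing $B(*)$ such that $\{R(e,e')\}$ is coherent when $e'$ is labeled $t'$.

Call $\gamma$ *admissible* if it contains no CQ of $p$, and if witnesses in $W_\gamma$ exist likewise for every $a\in N$ and every axiom $A\sqsubseteq\exists R.B$ with $A(a)\in\gamma$. The domain of $\mathbf B_p$ is the union of the $W_\gamma$ for admissible $\gamma$. A fact $\theta(t_1,\dots,t_m)$ holds if the $t_i$ have the same $\gamma$ and $\theta$ is coherent under the labeling $i\mapsto t_i$. Iterated elimination of types computes $\mathbf B_p$ within the stated bounds.

(a) Give each element of $\mathcal I$ the set of members of $\Phi$ true at it. Suppose that a labeled ABox holds in $\mathcal I$ under an assignment that respects these types. Then its completion maps homomorphically to $\mathcal I$, and its individuals satisfy the same concept names as their images, so it is coherent. Hence the realized types belong to $W_\gamma$, the set $\gamma$ of true sentences is admissible, and the map sending each $e$ to its type is a homomorphism.

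(b) Since $\mathbf G$ is connected, all types $h(e)$ have the same $\gamma$. Label $\mathsf{abox}(\mathbf G)$ by $h$. Repeatedly attach fresh, labeled witnesses for all existential axioms, including those that apply to named individuals. This gives a possibly infinite labeled ABox $\mathcal D$.

By tameness, any $\ell$ assertions of $\mathcal D^+$ lie in the completion of a finite forest made of facts of $\mathbf G$, witness edges, and labeled individuals. By the claim, such a forest is coherent. So individuals satisfy exactly the concept names of their labels, condition 2 holds for $\mathcal D$, and $p$ has no match in $\mathcal D^+$. The restriction of $\mathcal D^+$ to the named and labeled individuals is the required model. □

Taking for $\mathbf G$ one element without facts, we see that $\langle\mathcal T,\mathcal A'\rangle$ entails $p$ iff $\mathbf B_p$ is empty. Thus consistency and certain answers are computable in doubly exponential time, as is well known.

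### 3.3 From Views to Demands

**Definition 3.2.** *A* demand *over a structure $\mathbf B$ is a tuple $\delta=(P_1,\dots,P_j)$ of subsets of $\mathbf B$, with $j\ge1$. A structure $\mathbf G$* meets *$\delta$ if, for all $a_1,\dots,a_j\in\mathbf G$, there is a homomorphism $h:\mathbf G\to\mathbf B$ with $h(a_i)\in P_i$ for all $i$.*

If $\mathbf G$ meets a demand, then so does every $\mathbf G'\to\mathbf G$.

Consider a view $(p,S)$ and a partial map $\alpha$ from the answer variables of $p$ to $N$. We exclude total maps that yield a tuple of $\mathsf{cert}(p,\mathcal T,\mathcal A)\cup S$. Form a Boolean UCQ $p_\alpha$ by applying $\alpha$, quantifying each remaining answer variable $x_i$, and adding to every CQ an atom $X_i(x_i)$, with $X_i$ fresh.

If $\alpha$ is not total, its demand lists the sets $\{t\in\mathbf B_{p_\alpha}\mid X_i(*)\in t\}$ for the remaining variables. If $\alpha$ is total, its demand is the unary one given by the whole domain of $\mathbf B_{p_\alpha}$. To express consistency, we add the same kind of unary demand for the empty UCQ.

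Let $\mathbf B$ be the disjoint union of all these structures, let $\Delta$ be the set of demands, and let $\mathbf C=\mathbf B_{q(\vec c)}$.

**Proposition 3.3.** *A safe explanation with named part $\mathcal E_0$ exists iff $\mathcal E_0$ is itself a safe explanation or some connected $\mathbf G\not\to\mathbf C$ meets all demands in $\Delta$.*

*Proof.* A tuple that extends $\alpha$ by individuals $a_i$ is not a certain answer to $p$ iff some model satisfies all $X_i(a_i)$ and falsifies $p_\alpha$. For the forward direction, interpret each $X_i$ as a singleton.

($\Rightarrow$) Let $\mathcal E\ne\mathcal E_0$ be such an explanation. Let $\mathbf G$ consist of its anonymous individuals and all facts over distinct elements whose assertions belong to $\mathcal E$. Then $\mathsf{abox}(\mathbf G)=\mathcal E\setminus\mathcal E_0$. The empty binary pattern makes $\mathbf G$ connected. It is tame because one fact covers any $\ell$ assertions. By Lemma 3.2(a), $\mathbf G$ meets $\Delta$. By Lemma 3.2(b), $\mathbf G\not\to\mathbf C$.

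($\Leftarrow$) Given $\mathbf G$, apply Proposition 2.1 and pass to a component, so that $\mathbf G$ is also tame. Let $\mathcal E=\mathcal E_0\cup\mathsf{abox}(\mathbf G)$. A homomorphism from a connected structure to $\mathbf B$ stays within one member of the disjoint union. So Lemma 3.2(b) gives conditions (i) and (iii) of Definition 3.1, and Lemma 3.2(a) gives condition (ii). □

## 4. A Finite Template for All Explanations

In this section, we show how to decide whether some connected structure meets $\Delta$ without mapping to $\mathbf C$. The arguments apply to any finite relational signature.

The main difficulty comes from demands of arity above one, which constrain elements that may be arbitrarily far apart. Proposition 2.1 controls only short cycles, so we first prove a variant that controls distant elements.

### 4.1 Arboreal Structures

Let $\mathbf H$ be a structure in which no fact repeats an element. A structure *over* $\mathbf H$ is a structure $\mathbf Q$ with a homomorphism $\pi:\mathbf Q\to\mathbf H$. Homomorphisms between structures over $\mathbf H$ must commute with $\pi$. We obtain $\mathbf Q^{\mathbf H}$ from $\mathbf Q$ by attaching a separate copy of $\mathbf H$ at each element $x$, identifying $x$ with the copy of $\pi(x)$. It is again over $\mathbf H$.

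**Definition 4.1.** *A structure $\mathbf Q$ over $\mathbf H$ is* $k$-arboreal *if, for every set of at most $k$ of its elements, there are a forest $\mathbf T$ over $\mathbf H$ and a homomorphism $\mathbf Q\to\mathbf T^{\mathbf H}$ that sends these elements into $\mathbf T$.*

We build such structures with the partite construction of Nešetřil and Rödl (1979), which we now recall.

For a finite set $V$ with $|V|\ge2$, a *$V$-hypergraph* is a structure with one relation, whose facts are injective $V$-indexed tuples called *edges*. It is *$r$-Ramsey* if every $r$-coloring of its elements is constant on some edge. A *contraction* between $V$-hypergraphs is a map that sends each edge either to an edge or to a constant tuple. It *keeps* the edges of the first kind. By Proposition 2.2, the lines of $V^d$ form an $r$-Ramsey hypergraph for large $d$. Each coordinate map $V^d\to V$ is a contraction onto a single edge.

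Let $v_1,\dots,v_s$ be the elements of $\mathbf H$. Let $\mathbf P_0$ be the disjoint union of one copy of each fact and two copies of each element of $\mathbf H$. It is a forest over $\mathbf H$. Given $\mathbf P_{i-1}$, let $V=\pi^{-1}(v_i)$, and choose an $r$-Ramsey $V$-hypergraph $\mathbf L$ without isolated elements. To form $\mathbf P_i$, take one copy of $\mathbf P_{i-1}$ for each edge of $\mathbf L$, and identify its set $V$ with that edge. The construction has two properties.

**(P1)** If $\mathbf P_s\to\mathbf C$ and $|\mathbf C|\le r$, then $\mathbf H\to\mathbf C$. Indeed, choosing monochromatic edges for $i=s,\dots,1$ yields a copy of $\mathbf P_0$ on which the homomorphism depends only on $\pi$.

**(P2)** Let $\varphi:\mathbf L\to\mathbf U$ be a contraction, and build $\mathbf Q$ from $\mathbf U$ as $\mathbf P_i$ was built from $\mathbf L$. Then $\varphi$ extends to a homomorphism $\mathbf P_i\to\mathbf Q^{\mathbf H}$. The copy of $\mathbf P_{i-1}$ on a kept edge goes to the copy on its image. The copy on an edge sent to a point goes, by $\pi$, to the copy of $\mathbf H$ attached at that point.

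Call a hypergraph *$k$-flat* if every set of at most $k$ edges is kept by some contraction to a forest.

**Lemma 4.1.** *For every finite $V_0$ with $|V_0|\ge2$ and all $r,k$, there is an $r$-Ramsey, $k$-flat $V_0$-hypergraph.*

*Proof.* We use induction on $k$. Every hypergraph is 0-flat, since it contracts to a point. For $k\geq 1$, let $\mathbf H$ be an $r$-Ramsey, $(k-1)$-flat $V_0$-hypergraph. Run the partite construction over $\mathbf H$, always taking for $\mathbf L$ the lines of some $V^d$. Then $\mathbf P_s$ is $r$-Ramsey, by (P1) applied to the structure of all non-constant tuples over $[r]$. Every hypergraph over $\mathbf H$ is $(k-1)$-flat, by composition with $\pi$.

We show by induction on $i$ that $\mathbf P_i$ is $k$-flat. This is clear for the forest $\mathbf P_0$. Take at most $k$ edges of $\mathbf P_i$. Each lies in the copy of $\mathbf P_{i-1}$ on some line.

By (P2), each coordinate $j$ gives a homomorphism $\mathbf P_i\to\mathbf P_{i-1}^{\mathbf H}$. Call $\mathbf P_{i-1}$ and the attached copies of $\mathbf H$ the *blocks* of the target. The copy on a line goes to the block $\mathbf P_{i-1}$ if the line has $*$ at position $j$, and to the block attached at $v$ if it has the letter $v$ there. Contractions of the individual blocks to forests combine into a contraction of the whole target to a forest, by gluing at the images of the attachment points.

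If all the chosen edges belong to the same line, take $j$ where this line has $*$. The edges all land in $\mathbf P_{i-1}$, which is $k$-flat, and we contract the other blocks to points. Otherwise, take $j$ where two of the lines differ. Then each block receives at most $k-1$ of the edges, and each block is $(k-1)$-flat. □

**Lemma 4.2.** *Suppose that no fact of $\mathbf H$ repeats an element and that $\mathbf H\not\to\mathbf C$. For every $k\ge1$, there is a $k$-arboreal structure $\mathbf G$ over $\mathbf H$ with $\mathbf G\not\to\mathbf C$.*

*Proof.* We start with two observations. First, every homomorphism $\mathbf Q\to\mathbf T^{\mathbf H}$ extends to $\mathbf Q^{\mathbf H}$, because every element of $\mathbf T^{\mathbf H}$ lies in an attached copy of $\mathbf H$.

Second, if $\mathbf Q_1$ and $\mathbf Q_2$ are $k$-arboreal and share at most one element, then their union is $k$-arboreal. This is immediate if they are disjoint. So let them share $z$, and choose at most $k$ elements. If all lie on one side, say in $\mathbf Q_1$, map $\mathbf Q_2$ by $\pi$ to the copy of $\mathbf H$ attached at $z$ in $\mathbf Q_1^{\mathbf H}$, and use the first observation. Otherwise, each side contains at most $k-1$ chosen elements. Add $z$ to them on both sides, and glue the two resulting forests at the images of $z$.

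Now run the partite construction over $\mathbf H$ with $r\ge|\mathbf C|$, always taking $\mathbf L$ to be $k$-flat, as Lemma 4.1 permits. By (P1), $\mathbf P_s\not\to\mathbf C$. We show by induction that each $\mathbf P_i$ is $k$-arboreal, which is clear for $\mathbf P_0$.

Any $k$ elements of $\mathbf P_i$ lie in the copies on at most $k$ edges of $\mathbf L$. Take a contraction to a forest $\mathbf U$ that keeps these edges. By (P2), we obtain a homomorphism $\mathbf P_i\to\mathbf Q^{\mathbf H}$ that sends the chosen elements into $\mathbf Q$. Since $\mathbf U$ is a forest, $\mathbf Q$ is assembled from copies of $\mathbf P_{i-1}$ and isolated elements, each sharing at most one element with the preceding ones. By the second observation, $\mathbf Q$ is $k$-arboreal. The first observation completes the step. □

### 4.2 The Template

Fix a structure $\mathbf B$ and a non-empty set $\Delta$ of demands of arity at most $k$. For a word $w$ over $\mathbf B$, let $\mathsf{first}(w)$ be obtained by keeping only the first occurrence of each letter, and let $\mathsf{let}(w)$ be its set of letters.

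We describe an element of a structure by the values it takes under homomorphisms to $\mathbf B$, in order of first occurrence. We also record how these values are restricted when some positions of a demand are fixed.

**Definition 4.2.** *The elements of the structure $\mathbf F$ are the pairs $f=(u_f,\mathcal S_f)$ of the following kind. The word $u_f$ over $\mathbf B$ is non-empty and repeats no letter. The set $\mathcal S_f$ consists of triples $(\delta,I,S)$, where $\delta=(P_1,\dots,P_j)\in\Delta$, $I\subseteq[j]$, and $\emptyset\ne S\subseteq\mathsf{let}(u_f)$. We require:*

*(F1) for all $\delta$ and $I$, the triple $(\delta,I,\mathsf{let}(u_f)\cap\bigcap_{i\in I}P_i)$ is in $\mathcal S_f$.*

*A fact $\theta(f_1,\dots,f_m)$ holds in $\mathbf F$ if both of the following hold:*

*(F2) there are words $w_1,\dots,w_m$ of equal length that satisfy $\theta$ in $\mathbf B$ at each position, with $\mathsf{first}(w_l)=u_{f_l}$ for all $l$;*

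*(F3) whenever $(\delta,I_l,S_l)\in\mathcal S_{f_l}$ for all $l\in[m]$, with the $I_l$ pairwise disjoint, each $\mathcal S_{f_l}$ contains $(\delta,I_1\cup\dots\cup I_m,S'_l)$, where $S_l'$ is the $l$-th projection of $\theta^{\mathbf B}\cap(S_1\times\dots\times S_m)$.*

*If $k=1$, we omit $\mathcal S_f$, (F1), and (F3), and require instead that $\mathsf{let}(u_f)$ intersect $P$ for every demand $(P)$.*

**Theorem 4.3.** *For every structure $\mathbf C$, we have $\mathbf F\to\mathbf C$ iff every connected structure that meets $\Delta$ maps to $\mathbf C$.*

*Proof.* ($\Rightarrow$) Let $\mathbf G$ be connected and meet $\Delta$. We show that $\mathbf G\to\mathbf F$. List all homomorphisms $h_1,\dots,h_M:\mathbf G\to\mathbf B$; there is at least one. For $a\in\mathbf G$, let $u_a=\mathsf{first}(h_1(a)\cdots h_M(a))$.

For $S\subseteq\mathsf{let}(u_a)$, put $(\delta,I,S)$ in $\mathcal S_a$ if there are elements $(a_i)_{i\in I}$ such that every homomorphism $h$ with $h(a_i)\in P_i$ for all $i\in I$ has $h(a)\in S$. Such homomorphisms exist because $\mathbf G$ meets $\delta$, so $S\ne\emptyset$.

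Condition (F1) follows by taking all $a_i=a$, and (F2) is witnessed by the list of homomorphisms. For (F3), combine the families chosen for $I_1,\dots,I_m$. Any homomorphism that respects all of them sends the given fact into $\theta^{\mathbf B}\cap(S_1\times\dots\times S_m)$. For $k=1$, the condition on $\mathsf{let}(u_a)$ is immediate.

($\Leftarrow$) Suppose that $\mathbf F\not\to\mathbf C$. Let $\mathbf F_M$ be the substructure of the product $\mathbf F\times\mathbf B^M$ induced by the pairs $(f,w)$ with $\mathsf{first}(w)=u_f$.

CLAIM 1: *$\mathbf F_M\not\to\mathbf C$ for some $M$.*

Let $e$ be $|\mathbf B|$ times the maximal arity of a relation. The words in (F2) can be taken of length exactly $e$: delete the positions at which no word has a first occurrence, and pad by repeating the last position.

Take $M$ from Proposition 2.3, for $e$ and $r=(|\mathbf C|+1)^{|\mathbf F|}$, and suppose that $g:\mathbf F_M\to\mathbf C$ is a homomorphism. Regard words as maps from positions to letters. Color a rigid surjection $\rho:[M]\to[d]$ by the map $f\mapsto g(f,u_f\circ\rho)$, defined on those $f$ with $|u_f|=d$. Let $\sigma$ be as in the proposition.

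Every $w\in\mathbf B^e$ with $\mathsf{first}(w)=u_f$ equals $u_f\circ\rho$ for a rigid surjection $\rho:[e]\to[|u_f|]$. Hence $g(f,w\circ\sigma)$ does not depend on $w$; call it $g'(f)$. If $\theta(f_1,\dots,f_m)$ holds, with witnesses $w_l$ of length $e$, then the pairs $(f_l,w_l\circ\sigma)$ form a $\theta$-fact of $\mathbf F_M$. So $g'$ is a homomorphism $\mathbf F\to\mathbf C$, a contradiction.

CLAIM 2: *Let $\mathbf T$ be a tree and $\lambda:\mathbf T\to\mathbf F$ a homomorphism. Take $\delta=(P_1,\dots,P_j)\in\Delta$, a set $I\subseteq[j]$, and elements $t$ and $(t_i)_{i\in I}$ of $\mathbf T$. Let $S$ be the set of values $h(t)$ of the homomorphisms $h:\mathbf T\to\mathbf B$ that satisfy $h(x)\in\mathsf{let}(u_{\lambda(x)})$ for all $x$, and $h(t_i)\in P_i$ for all $i\in I$. If $k>1$, then $(\delta,I,S)\in\mathcal S_{\lambda(t)}$, and so $S\neq\emptyset$.*

We use induction on the number of facts. If there are none, the claim is (F1). Otherwise, remove a fact $\theta(x_1,\dots,x_m)$ that contains $t$. This leaves $m$ trees, one containing each $x_l$, and they partition $I$. Apply the induction hypothesis at each $x_l$, and then (F3).

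We now finish the proof. Apply Proposition 2.1 to $\mathbf F_M$ and pass to a component. This gives a connected $\mathbf H\to\mathbf F_M$ such that $\mathbf H\not\to\mathbf C$ and no fact of $\mathbf H$ repeats an element. Let $\lambda:\mathbf H\to\mathbf F$ be the induced map. The $M$ coordinate projections show the following.

**(U)** For every $x\in\mathbf H$ and $b\in\mathsf{let}(u_{\lambda(x)})$, some homomorphism $\mathbf H\to\mathbf B$ sends $x$ to $b$.

If $k=1$, then $\mathbf H$ meets $\Delta$ by (U), and we are done. Otherwise, take $\mathbf G$ from Lemma 4.2. Consider a demand $(P_1,\dots,P_j)$ and elements $a_1,\dots,a_j$ of $\mathbf G$. There is a homomorphism $\mathbf G\to\mathbf T^{\mathbf H}$ that sends each $a_i$ to an element $t_i$ of the forest $\mathbf T$.

Since $\mathbf H$ is connected, $\mathbf T$ maps to a tree over $\mathbf H$: join its components by fresh copies of the facts along walks in $\mathbf H$. Claim 2, applied to this tree, gives a homomorphism $h:\mathbf T\to\mathbf B$ with $h(t_i)\in P_i$ for all $i$ and $h(x)\in\mathsf{let}(u_{\lambda(\pi(x))})$ for all $x$. By (U), $h$ extends to each attached copy of $\mathbf H$. Composing with $\mathbf G\to\mathbf T^{\mathbf H}$ shows that $\mathbf G$ meets the demand.

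Finally, pass to a component of $\mathbf G$ that does not map to $\mathbf C$. □

## 5. Complexity

We now determine the complexity of SAFE-EXIST. For *data complexity*, we fix $\mathcal T$, $q$, $\Sigma$, and the queries of the views. Completeness then means that the upper bound holds for every such choice and hardness for some choice.

| Queries of the views | Data complexity | Combined complexity |
|---|---|---|
| atomic | co2NExpTime | co2NExpTime |
| UCQs of arity at most one | co2NExpTime | co3NExpTime |
| arbitrary UCQs | co3NExpTime | co4NExpTime |

Table 5.1: Complexity of SAFE-EXIST for DLs between $\mathcal{ALC}$ and $\mathcal{ALCHI}$. Each entry is a completeness result.

### 5.1 Upper Bounds

**Theorem 5.1.** *For $\mathcal{ALCHI}$ TBoxes and arbitrary UCQs $q$,* SAFE-EXIST *belongs to the classes in Table 5.1.*

*Proof.* We decide non-existence nondeterministically. For each of the exponentially many $\Sigma$-ABoxes $\mathcal E_0$ over $N$, check that $\mathcal E_0$ is not a safe explanation. Then compute $\mathbf B$, $\Delta$, $\mathbf C$, and $\mathbf F$, and guess a homomorphism $\mathbf F\to\mathbf C$. Correctness follows from Proposition 3.3 and Theorem 4.3.

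There are exponentially many patterns, of polynomial arity, and at most exponentially many demands. Everything before the construction of $\mathbf F$ takes doubly exponential time. The number of candidate elements of $\mathbf F$ is at most

$$(|\mathbf B|+1)^{|\mathbf B|}\quad\text{if }k=1,\qquad\qquad(|\mathbf B|+1)^{|\mathbf B|}\cdot2^{|\Delta|\,2^{k+|\mathbf B|}}\quad\text{in general.}$$

Condition (F2) can be tested on words of length $2\ell|\mathbf B|$. So constructing $\mathbf F$ and checking the homomorphism take at most a polynomial power of these bounds, times a doubly exponential factor.

By Lemma 3.2, $|\mathbf B|$ is doubly exponential in general. It is singly exponential if the queries of the views are fixed or are instance queries. This gives all entries, except that atomic views may also be binary.

A consistent $\mathcal{ALCHI}$ ontology entails $P(a,b)$ only if this follows from a single role assertion by role inclusions. A view $(P(x,y),S)$ therefore just forbids certain assertions in $\mathcal E$. Whether an assertion is forbidden does not depend on the identity of its anonymous individuals. We drop these views and use only those $\mathcal E_0$ and patterns that contain no forbidden assertion. Proposition 3.3 holds with the same proof. □

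### 5.2 Lower Bounds

All lower bounds come from one reduction, which uses nested counters in the manner of Stockmeyer (1974).

**Theorem 5.2.** *The lower bounds in Table 5.1 hold for $\mathcal{ALC}$ TBoxes. They hold already for exact explanations, where $q$ is an instance query in the first row, a unary UCQ in the second, and a binary UCQ in the third. Those in the first row also hold for an instance query and one closed concept name.*

*Proof.* For each $k\geq1$, there is a fixed domino system such that the following is $k$NExpTime-hard for any function $M(n)\ge\exp_k(n)$: given a word of $n\ge2$ dominoes, decide whether the $M(n)\times M(n)$ torus has a tiling whose first row starts with this word (Börger, Grädel, & Gurevich, 1997, Theorem 6.1.2).

The reduction has parameters $m\in\{1,n\}$ and $\kappa\in\{2,3\}$. Let $M_0=n^m$ and $M_{j+1}=2^{M_j}$. We construct in polynomial time an instance that has a safe explanation iff the $M_\kappa\times M_\kappa$ torus has no such tiling. Its view has arity $\kappa-1$. For $m=1$, only the ABox depends on the input, and $M_\kappa=\exp_\kappa(n)$. For $m=n$, we have $M_\kappa\ge\exp_{\kappa+1}(n)$.

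**Values and codes.** For $j<\kappa$, the *values* of level $j$ are the integers modulo $M_j$, and the only *move*, $s_j$, adds one. The values of level $\kappa$ are the points of the torus, with moves $\mathsf{hor}$ and $\mathsf{ver}$.

For $j\ge1$, the *code* of a value $z$ is a word of length $M_{j-1}$ with several tracks. The main track spells $z$ in binary, using pairs of bits if $j=\kappa$. For each move $s$, track $s$ spells $s(z)$. The words of arbitrary length whose tracks are related in this way form a fixed regular language $\Lambda_j$.

**Signature and ABox.** The abducible roles are the moves, $b_1,\dots,b_m$, and $d_1,\dots,d_\kappa$. The abducible concept names are $\mathsf{End}$ and one name for each letter.

The ABox has individuals $g,o_0,\dots,o_{n-1}$. The $o_i$ serve both as digits and as the first points of the torus. It asserts:

- $\mathsf{go}(g,o_0)$, $\mathsf{Zero}(o_0)$, and $\mathsf{Last}(o_{n-1})$;
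- $\mathsf{NotLast}(o_i)$, $\mathsf{next}(o_i,o_{i+1})$, and $\mathsf{hor}(o_i,o_{i+1})$, for $i<n-1$;
- $\mathsf{Digit}(o_i)$ and $\mathsf{Init}_t(o_i)$, where $t$ is the input domino at position $i$;
- $\mathsf{neq}(o_i,o_l)$ for $i\ne l$, and $\mathsf{nsucc}(o_i,o_l)$ for $l\not\equiv i+1\pmod n$.

**Numbers.** Let $\mathcal D=\mathcal A\cup\mathcal E$ for a $\Sigma$-ABox $\mathcal E$. A *0-number at $x$* is a choice of assertions $b_1(x,o_{i_1}),\dots,b_m(x,o_{i_m})$ in $\mathcal D$. Its value is $\sum_l i_l\,n^{l-1}$. For $j\ge1$, a *$j$-number at $x$* consists of:

- a path $d_j(x,e_0),s_{j-1}(e_0,e_1),\dots,s_{j-1}(e_{t-1},e_t)$ in $\mathcal D$ with $\mathsf{End}(e_t)\in\mathcal D$, whose $e_i$ we call *cells*;
- a letter asserted at each cell, such that these letters form a word of $\Lambda_j$;
- a $(j-1)$-number at each cell, called its *address*, such that the address of $e_0$ is minimal, and that of $e_i$ is maximal iff $i=t$.

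Here a number is minimal (maximal) if all its digits, or all bits on its main track, are as small (large) as possible.

This inductive definition can be checked bottom-up with $O(m)$ states. It thus translates into Horn axioms of polynomial size, with conjunctions and existential restrictions on the left and fresh concept names on the right. They derive $\mathsf{Valid}(x)$ exactly when there is a $\kappa$-number at $x$. We add these axioms to $\mathcal T$.

The view will enforce the following conditions, for $0\le j\le\kappa$.

**(C$_j$)** If $s(x,y)\in\mathcal D$ for a move $s$ of level $j$, and $j$-numbers at $x$ and $y$ have values $z$ and $z'$, then $z'=s(z)$.

These conditions are meaningful in turn. If (C$_0$), …, (C$_{j-1}$) hold, then the addresses in a $j$-number have values $0,\dots,M_{j-1}-1$, in this order. So its word is a code, which defines its value.

**Markers.** We add $\top\sqsubseteq X\sqcup\bar X$ and $\top\sqsubseteq Y\sqcup\bar Y$. For a concept $Z$, we introduce concept names $\mathsf{all}_j(Z)$ and $\mathsf{some}_j(Z)$ by the following axioms, where $Z'$ is fresh:

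$$\begin{aligned}
&Z\sqsubseteq\forall d_j.\mathsf{all}_j(Z),&&\mathsf{all}_j(Z)\sqsubseteq\forall s_{j-1}.\mathsf{all}_j(Z),\\
&Z\sqsubseteq\forall d_j.Z',&&Z'\sqsubseteq\mathsf{some}_j(Z)\sqcup(\neg\mathsf{End}\sqcap\forall s_{j-1}.Z').
\end{aligned}$$

For each $j$-number at an instance of $Z$, every model marks all its cells with $\mathsf{all}_j(Z)$, and at least one with $\mathsf{some}_j(Z)$.

For $j\ge1$, call $c'$ a *$j$-rival* of $c$ if two conditions hold for some move $s$ of level $j$. First, $\mathcal D$ has a path from $c$ to $c'$ with label in $(s_{j-1}^-)^*\,d_j^-\,s\,d_j\,s_{j-1}^*$. Second, $c$ and $c'$ carry letters such that track $s$ of the former differs from the main track of the latter.

A fixed set of Horn axioms derives $\mathsf{Riv}_j$ at exactly the $j$-rivals of instances of $X$. These axioms propagate a finite state along the path, using $Z\sqsubseteq\forall r.Z'$ for forward steps and $\exists r.Z\sqsubseteq Z'$ for backward steps, so they are in $\mathcal{ALC}$. We add them, together with $X\sqsubseteq\forall s_0.\mathsf{Riv}_0$.

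**The view.** Let $\mathrm{Eq}(e,e')$ be $\bigwedge_i\exists z\,(b_i(e,z)\wedge b_i(e',z))$. Let $\mathrm{Same}(e,e')$ and $\mathrm{Diff}(e,e')$ be the UCQs stating that $e$ and $e'$ carry letters with equal, respectively different, main tracks. Let $\mathrm{NotSucc}(e,e')$ be the UCQ stating that one of the following holds for some $i$:

- the digits of $e$ below position $i$ are all $\mathsf{Last}$, and the $i$-th digits of $e$ and $e'$ are related by $\mathsf{nsucc}$;
- some digit of $e$ below position $i$ is $\mathsf{NotLast}$, and the $i$-th digits are related by $\mathsf{neq}$.

For $\kappa=3$, put $Z_1=\mathsf{some}_2(X)$ and $Z_2=\mathsf{some}_2(Y\sqcap\mathsf{Riv}_3)$. Define the following Boolean UCQs, with $e$ and $e'$ quantified:

$$\begin{aligned}
\rho_0&=X(e)\wedge\mathsf{Riv}_0(e')\wedge\mathrm{NotSucc}(e,e'),\\
\rho_1&=X(e)\wedge\mathsf{Riv}_1(e')\wedge\mathrm{Eq}(e,e'),\\
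\rho_2&=\mathsf{all}_1(X)(e)\wedge\mathsf{some}_1(\mathsf{Riv}_2)(e')\wedge\mathrm{Eq}(e,e')\wedge\mathrm{Same}(e,e'),\\
\rho_3&=\big(Z_1(e)\wedge Z_2(e')\wedge\mathrm{Same}(e,e')\big)\vee\big(\mathsf{all}_1(Z_1)(e)\wedge\mathsf{all}_1(Z_2)(e')\wedge\mathrm{Eq}(e,e')\wedge\mathrm{Diff}(e,e')\big).
\end{aligned}$$

Let $\rho=\rho_0\vee\dots\vee\rho_\kappa$. The view is $(p,\emptyset)$, where $p(x)=\bar X(x)\vee\rho$ for $\kappa=2$, and $p(x,y)=\bar X(x)\vee\bar Y(y)\vee\rho$ for $\kappa=3$. We make each answer variable occur in each disjunct by using a concept name that holds everywhere.

**The query.** We take $q=\mathsf{Goal}(x)$ and $\vec c=g$. For dominoes $t,t'$ and $s\in\{\mathsf{hor},\mathsf{ver}\}$, we add

$$\begin{gathered}
\mathsf{Valid}\sqcap\mathsf{Last}\sqsubseteq\mathsf{Ready},\qquad\mathsf{Valid}\sqcap\exists\mathsf{next}.\mathsf{Ready}\sqsubseteq\mathsf{Ready},\qquad\exists\mathsf{go}.\mathsf{Ready}\sqsubseteq\mathsf{Goal}\sqcup\forall\mathsf{go}.\mathsf{Act},\\
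\mathsf{Act}\sqsubseteq\textstyle\bigsqcup_tT_t,\qquad\mathsf{Act}\sqcap\mathsf{Init}_t\sqsubseteq T_t,\qquad\mathsf{Act}\sqsubseteq\forall s.(\neg\mathsf{Valid}\sqcup\mathsf{Act}),\\
T_t\sqcap\exists s.T_{t'}\sqsubseteq\bot\quad\text{if $t'$ may not follow $t$ in direction $s$.}
\end{gathered}$$

Finally, for each abducible role $r$, we add $\exists\mathsf{go}.\top\sqcap\exists r.\top\sqsubseteq\bot$ and $\exists r.\exists\mathsf{go}.\top\sqsubseteq\bot$. These keep $g$ out of all role assertions of an explanation.

The models constructed below have the individuals of $\mathcal D$ as their domain. They interpret the predicates of $\mathcal A$ and $\Sigma$ as in $\mathcal D$, the Horn-defined names minimally, and $\bar X,\bar Y$ as the complements of $X,Y$.

CLAIM 1: *If $\mathcal D$ is consistent with $\mathcal T$ and some (C$_j$) fails, then $p$ has a certain answer whose first component is not $g$.*

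Take the least such $j$. We find $c\neq g$ and $c'$ such that $\rho_j$ holds in every model of $X(c)$, and also of $Y(c')$ if $j=3$. Then $c$, or $(c,c')$ if $\kappa=3$, is a certain answer.

For $j=0$, take the endpoints of the offending edge. For $j\ge1$, track $s$ of one code differs from the main track of the other at some position. Let $c$ and $c'$ be the cells at this position. Their addresses have the same value, and $c'$ is a $j$-rival of $c$, so $\mathsf{Riv}_j(c')$ holds.

- If $j=1$, then $c$ and $c'$ match $\rho_1$.
- If $j=2$, then some cell of the address of $c'$ is marked $\mathsf{some}_1(\mathsf{Riv}_2)$. Together with the cell at the same position in the address of $c$, it matches $\rho_2$.
- If $j=3$, then $Z_1$ marks a cell of the address of $c$, and $Z_2$ marks a cell of the address of $c'$. If their positions agree, they match the first disjunct of $\rho_3$. Otherwise, their own addresses differ in some bit, and the cells holding that bit match the second disjunct.

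This proves the claim.

Let $\mathcal E^*$ consist of the torus, with $o_i$ as the point $(i,0)$, and of one $\kappa$-number at each point that encodes this point. All cells, at all levels, are distinct anonymous individuals, and the address of each cell encodes its position.

CLAIM 2: *For all individuals $c,c'$ of $\mathcal A\cup\mathcal E^*$, there is a model with $X=\{c\}$, $Y=\{c'\}$, and $\mathsf{Goal}=\{g\}$ in which $\rho$ is false.*

Leave $\mathsf{Act}$ and all $T_t$ empty. Since all codes in $\mathcal E^*$ are correct, $\rho_0$ is false, and the address of every rival of $c$ differs in value from that of $c$. So $\rho_1$ is false.

For each 2-rival of $c$, mark with $\mathsf{some}_1(\mathsf{Riv}_2)$ just one cell of its address, at a position where it differs from the address of $c$. Then $\rho_2$ is false.

If $c'$ is not a 3-rival of $c$, leave $Z_2$ empty. Otherwise, let $Z_1$ and $Z_2$ mark just the cells at one position where the addresses of $c$ and $c'$ differ. These two cells have different bits and addresses of equal value. In both cases, $\rho_3$ is false. This proves the claim.

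**Correctness.** By Claim 2, $\mathcal A\cup\mathcal E^*$ is consistent with $\mathcal T$, and $p$ has no certain answer over it. Hence $p$ has none over $\mathcal A$ either.

Suppose that there is no tiling. In a model of $\mathcal A\cup\mathcal E^*$ that refutes $\mathsf{Goal}(g)$, all points of the torus would satisfy $\mathsf{Act}$, and the $T_t$ would yield a tiling. So $\mathcal E^*$ is a safe explanation.

Conversely, suppose that there is a tiling and that $\mathcal E$ satisfies conditions (i) and (iii) of Definition 3.1. By Claim 1, all (C$_j$) hold. We construct a model $\mathcal J$ in which $\mathsf{Goal}$ is empty. Put $X=Y=\{g\}$. Since $g$ has no abducible edges, all $\mathsf{Riv}_j$ and the markers depending on them can be left empty, so $\rho$ is false.

If $\mathsf{Ready}(o_0)$ is not derived, leave $\mathsf{Act}$ and the $T_t$ empty. Otherwise, all $o_i$ are valid. Choose a $\kappa$-number at each valid individual. By (C$_\kappa$), their values define a map to the torus that preserves $\mathsf{hor}$ and $\mathsf{ver}$. After a translation, it sends each $o_i$ to $(i,0)$. Put $\mathsf{Act}=\mathsf{Valid}$, and pull the tiling back along this map. In either case we obtain a model, so $\mathcal E$ violates condition (ii).

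**Exact explanations.** For $\kappa=2$, use the query $\mathsf{Goal}(x)\vee p(x)$ and $\vec c=g$. For $\kappa=3$, use $(\mathsf{Goal}(x)\wedge\mathsf{Goal}(y))\vee p(x,y)$ and $\vec c=(g,g)$. By Claim 2, no tuple other than $\vec c$ is certain over $\mathcal A\cup\mathcal E^*$ or over $\mathcal A$. So $\mathcal E^*$ is exact if there is no tiling. If there is a tiling, an exact explanation would satisfy all (C$_j$) by Claim 1, and $\mathcal J$ would refute $\vec c$.

**Atomic views.** For $m=1$ and $\kappa=2$, each CQ of $\rho$ is a path with concept names at its nodes. Propagation axioms like those for rivals, ending in $\bot$, therefore express that $\rho$ is false. Add these axioms, and replace $p$ by $\bar X(x)$. All models constructed above falsify $\rho$, so the proof is unchanged, and $\bar X$ is the only closed predicate. For exact explanations, add $\mathsf{Goal}\sqcup\bar X\sqsubseteq Q$ and use the query $Q(x)$. □

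## 6. Discussion

### 6.1 Other Reasoning Tasks

The algorithm treats each named part $\mathcal E_0$ separately. It can therefore also decide whether an assertion over named individuals occurs in some, or in all, safe explanations. Once existence is established, enumeration finds a safe explanation. By Theorem 3.1, no algorithm can always write one out in elementary time. We have not determined the complexity of relevance for minimal safe explanations.

### 6.2 Other Description Logics

Conditions (i) and (iii) of Definition 3.1 are inherited by subsets of $\mathcal E$. Hence, if a safe explanation exists, some subset-minimal explanation is safe. For *DL-Lite*$_{\mathcal A}$, minimal explanations have no more assertions than the query has atoms, and existence without views is NP-hard (Calvanese et al., 2013, Proposition 3.10 and Theorem 5.2). Closed predicates can be checked there in polynomial time, so existence with closed predicates is NP-complete for UCQs and restricted signatures.

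Functional roles cannot be added to Theorem 5.1, since abduction in $\mathcal{ALCF}$ is undecidable even without views (Baader, Bienvenu, Lutz, & Wolter, 2016; Koopmann, 2021). We leave transitive roles open.

## 7. Related Work

Our definition extends that of Calvanese et al. (2013). Ceylan, Lukasiewicz, Malizia, Molinaro, and Vaicenavičius (2020) study negative answers under existential rules, with explanations drawn from a given finite set of facts. Du et al. (2011) compute abductive answers with closed predicates in a Horn fragment of OWL 2. Their notion, which we use, restricts what is entailed. It differs from that of Lutz, Seylan, and Wolter (2019), which fixes the extension of a predicate in all models. Comer and Tannen (2026) study missing answers in databases and review work on side effects of view updates.

The closest results for expressive DLs need only a bounded number of models. Query emptiness (Baader et al., 2016) and ABox abduction with fresh individuals (Koopmann, 2021) require one model, to witness consistency. Koopmann shows that, for atomic assertions in $\mathcal{ALCI}$, exponential explanations suffice and existence is coNExpTime-complete. Non-containment of ontology-mediated queries requires one tuple to be a non-answer, and containment is 2NExpTime-complete for $\mathcal{ALC}$ and UCQs (Bourhis & Lutz, 2016). Safety requires a countermodel for every unwanted tuple. To our knowledge, its decidability was not known even for $\mathcal{ALC}$ with one closed concept name.

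Demands resemble the robust satisfiability of Abramsky, Gottlob, and Kolaitis (2013). The idea of using Ramsey theory to obtain canonical maps, and thereby a decision procedure, is due to Bodirsky, Pinsker, and Tsankov (2013). Klin, Kopczyński, Ochremiak, and Toruńczyk (2015) applied it to homomorphisms into finite structures. Claim 1 in the proof of Theorem 4.3 follows this idea. It is also close in spirit to the use of the Hales–Jewett theorem by Zhuk (2025) for singleton algorithms. Hubička and Nešetřil (2019) iterate the partite construction to make small substructures tree-like. Lemmas 4.1 and 4.2 use a similar iteration to obtain maps that are defined on the whole structure.

## 8. Conclusions

We have shown that, for $\mathcal{ALCHI}$ and UCQs, it is decidable whether a missing answer can be explained without side effects on given views. We have obtained tight bounds for atomic, unary, and arbitrary views, in both data and combined complexity. These bounds are elementary, although the smallest safe explanation can have non-elementary size. It would be useful to identify restrictions on disjunction under which safe explanations remain small.

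## References

Abramsky, S., Gottlob, G., & Kolaitis, P. G. (2013). Robust constraint satisfaction and local hidden variables in quantum mechanics. In *Proc. of IJCAI 2013*.

Baader, F., Bienvenu, M., Lutz, C., & Wolter, F. (2016). Query and predicate emptiness in ontology-based data access. *J. of Artificial Intelligence Research*, *56*, 1–59.

Bienvenu, M., ten Cate, B., Lutz, C., & Wolter, F. (2014). Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. on Database Systems*, *39*(4).

Bodirsky, M., Pinsker, M., & Tsankov, T. (2013). Decidability of definability. *J. of Symbolic Logic*, *78*(4), 1036–1054.

Börger, E., Grädel, E., & Gurevich, Y. (1997). *The Classical Decision Problem*. Springer.

Bourhis, P., & Lutz, C. (2016). Containment in monadic disjunctive Datalog, MMSNP, and expressive description logics. In *Proc. of KR 2016*.

Calvanese, D., Ortiz, M., Šimkus, M., & Stefanoni, G. (2013). Reasoning about explanations for negative query answers in *DL-Lite*. *J. of Artificial Intelligence Research*, *48*, 635–669.

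Ceylan, İ. İ., Lukasiewicz, T., Malizia, E., Molinaro, C., & Vaicenavičius, A. (2020). Explanations for negative query answers under existential rules. In *Proc. of KR 2020*.

Cole, R., & Vishkin, U. (1986). Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, *70*(1), 32–53.

Comer, J., & Tannen, V. (2026). The complexity of finding missing answer repairs. arXiv:2601.06764.

Du, J., Wang, S., Qi, G., Pan, J. Z., & Hu, Y. (2011). A new matchmaking approach based on abductive conjunctive query answering. In *Proc. of JIST 2011*, pp. 144–159.

Erdős, P., & Hajnal, A. (1968). On chromatic number of infinite graphs. In *Theory of Graphs (Tihany, 1966)*, pp. 83–98.

Feder, T., & Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM J. on Computing*, *28*(1), 57–104.

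Graham, R. L., & Rothschild, B. L. (1971). Ramsey's theorem for $n$-parameter sets. *Trans. of the AMS*, *159*, 257–292.

Hales, A. W., & Jewett, R. I. (1963). Regularity and positional games. *Trans. of the AMS*, *106*, 222–229.

Hubička, J., & Nešetřil, J. (2019). All those Ramsey classes (Ramsey classes with closures and forbidden homomorphisms). *Advances in Mathematics*, *356*.

Klin, B., Kopczyński, E., Ochremiak, J., & Toruńczyk, S. (2015). Locally finite constraint satisfaction problems. In *Proc. of LICS 2015*.

Koopmann, P. (2021). Signature-based abduction with fresh individuals and complex concepts for description logics. In *Proc. of IJCAI 2021*. Extended version: arXiv:2105.00274.

Lutz, C., Seylan, İ., & Wolter, F. (2019). The data complexity of ontology-mediated queries with closed predicates. *Logical Methods in Computer Science*, *15*(3).

Nešetřil, J., & Rödl, V. (1979). A short proof of the existence of highly chromatic hypergraphs without short cycles. *J. of Combinatorial Theory, Series B*, *27*(2), 225–227.

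Stockmeyer, L. J. (1974). *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.

Zhuk, D. (2025). Singleton algorithms for the constraint satisfaction problem. arXiv:2509.18434.
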